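\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\PGL}{PGL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\SN}{SN}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Fix}{Fix}

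\title[The joint law of singular numbers and corners]{The Joint Law of Singular Numbers and Corners in Unbounded Rank Determines the Local Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multiply independent bi-invariant random elements, with given singular numbers, of a split reductive group over a non-archimedean local field $F$. The singular numbers and the corners of the partial products form two Markov chains, and the law of each is rational in the residue cardinality $q$. We show that their joint law contains much more, already for two factors. Taken over all singular numbers of the factors, and over any family of groups with irreducible root systems of unbounded rank, it determines $F$ up to isomorphism. Linear combinations of its probabilities count the homomorphisms from the fundamental group of any closed orientable $3$-manifold to $\PGL_2(\F_q)$, and for $F=\Q_p$ some of these probabilities are not rational in $p$ even on residue classes. The same conclusions hold for the numbers of pairs of nested submodules of a finite module with all six subquotient types prescribed. Thus Hall polynomials do not exist for such pairs.
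\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Recovering the field}

Shen \cite{Shen} proves limit theorems for the singular numbers of random products over a local field by comparing them with the corners of the same products. He also expresses the law of each of these two processes through Hall--Littlewood polynomials, extending work of Van Peski \cite{VP} on $\GL_n$. The field enters his formulas only through the order of its residue field. We ask whether this remains true when the two processes are observed together. The following conventions are used throughout.

\begin{enumerate}
\item (Fields and coefficients) $F$ is a non-archimedean local field, with ring of integers $\oo$, maximal ideal $\pp=(\pi)$ and $q=|\oo/\pp|$. Let $\cR\subset\Q(q)$ be the ring of rational functions with no pole at a prime power. We regard probabilities and counts as functions of $F$, all discrete data being fixed. The \emph{span} of a set of such functions is the $\cR$-module they generate, and a \emph{unit} is a unit of $\cR$.

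\item (Groups) $G$ is the group of $F$-points of a split connected reductive group over $\Z$, and $K=G(\oo)$. We fix a split maximal torus with cocharacter lattice $X_*$, and a Borel subgroup containing it, with unipotent radical $N$. We write $W$ for the Weyl group, $\rho$ for the half sum of the positive roots, and $\pi_a=a(\pi)$ for $a\in X_*$. The \emph{singular numbers} $\SN(A)$ of $A\in G$ are the dominant $\lambda$ with $A\in K\pi_\lambda K$. The \emph{corners} $\Cor(A)$ are the $\nu\in X_*$ with $A\in N\pi_\nu K$.

\item (Products) Given dominant $\kappa_1,\dots,\kappa_k$, let $A_1,\dots,A_k$ be independent, with $A_t$ uniform on $K\pi_{\kappa_t}K$. Put $\lambda(t)=\SN(A_1\cdots A_t)$ and $\nu(t)=\Cor(A_1\cdots A_t)$. A \emph{$k$-step probability} of $G$ is a function
$$F\longmapsto\mathbf P\big(\lambda(t)=\lambda_t\text{ and }\nu(t)=\nu_t\text{ for }1\le t\le k\big).$$
\end{enumerate}

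For $k=2$ the random quantities are $\nu(1),\nu(2),\lambda(2)$. Let $\mathbf P_{\kappa_1,\kappa_2}^\lambda$ and $\mathbf P(\nu\mid\lambda)$ be the product and corner laws of \cite[Theorems 1.6 and 1.7]{Shen}, which lie in $\cR$. By bi-invariance, the pairs $(\nu(1),\nu(2))$, $(\lambda(2),\nu(2))$ and $(\nu(1),\lambda(2))$ have the laws
$$\mathbf P(\nu_1\mid\kappa_1)\mathbf P(\nu_2-\nu_1\mid\kappa_2),\qquad
\mathbf P_{\kappa_1,\kappa_2}^{\lambda_2}\mathbf P(\nu_2\mid\lambda_2),\qquad
\mathbf P(\nu_1\mid\kappa_1)\mathbf P_{\kappa_1,\kappa_2}^{\lambda_2}.$$
So no two of the three quantities can tell $\Q_p$ from $\F_p((t))$. Our main result concerns all three. Call a family $\cG$ of split reductive groups \emph{large} if the irreducible components of its root systems have unbounded rank. The families $\{\GL_n\}$, $\{\SL_n\}$ and $\{\Sp_{2n}\}$ are large.

\begin{thm}\label{thm:field}
Let $\cG$ be a large family, and let $F,F'$ be non-archimedean local fields. If every two-step probability of every group in $\cG$ takes the same value at $F$ and at $F'$, then $F\cong F'$ as valued fields.
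\end{thm}

There is no restriction on the characteristic or on $q$. The rank needed to separate two fields is allowed to depend on the fields, and we give no bound for it.

\subsection{Linear relations and Hall numbers}

Theorem \ref{thm:field} rests on identities that hold for all $F$ at once. These also show that the dependence on the residue field is arithmetically nontrivial.

\begin{thm}\label{thm:manifold}
The span of the two-step probabilities of a large family $\cG$ contains
\begin{enumerate}
\item $|\Hom(\Gamma,\PGL_2(\F_q))|$, where $\Gamma$ is the fundamental group of any closed connected orientable $3$-manifold;
\item the number of roots of $x^3+x^2+2x+1$ in $\F_q$.
\end{enumerate}
Consequently, some group in $\cG$ has a two-step probability $f$ with the following property: there is no modulus $m$ for which $f(\Q_p)$ is a rational function of $p$ on all large primes $p\equiv1\pmod m$.
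\end{thm}

By Hall's theorem, the number of submodules of given type and cotype in a finite $\oo$-module of given type is a polynomial in $q$ \cite[Chapter II]{Mac}. The next case has two submodules. For six partitions $\tau=(\tau_{ij})_{0\le i<j\le3}$, let $g_\tau(F)$ be the number of chains
$$0=S_0\subset S_1\subset S_2\subset S_3$$
in a fixed module $S_3$ of type $\tau_{03}$ such that each $S_j/S_i$ has type $\tau_{ij}$. Up to units, these numbers give the joint law of $\SN(A_1A_2)$, $\SN(A_2A_3)$ and $\SN(A_1A_2A_3)$ in $\GL_n$.

\begin{thm}\label{thm:span}
The following four sets of functions have the same span:
\begin{enumerate}
\item[(a)] the two-step probabilities of $\GL_n$, for all $n$;
\item[(b)] the $k$-step probabilities of $\GL_n$, for all $n$ and $k$;
\item[(c)] the numbers $g_\tau$, for all $\tau$;
\item[(d)] the point probabilities of $(\lambda(t),\nu(t))_{t\le k}$, for all $n$ and $k$, when the $A_t$ are instead independent with the additive Haar distribution on $\Mat_n(\oo)$.
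\end{enumerate}
\end{thm}

The set (c) contains $q+1$ and the set (d) contains $1-q^{-1}$, so each determines $q$. Hence Theorems \ref{thm:field} and \ref{thm:manifold} also hold with (c) or (d) in place of the two-step probabilities.

We mention the closest earlier work. Classifying submodule embeddings is a wild problem \cite{RS}, but wildness alone does not prevent polynomial counts, as Hall's theorem shows. An archimedean relative of (c) is the tetrahedral Horn problem \cite{ACF}. The idea of refuting polynomiality by studying a span over a ring of rational functions in $q$ is due to Belkale and Brosnan \cite{BB}.

Our first step uses moments of cokernels in the sense of Wood \cite{Wood}; for matrix products, Nguyen and Van Peski \cite{NVP} related such moments to chains of subgroups. The moments give us the number of configurations of lattices subject to any planar pattern of constraints, which we handle by a calculus modelled on Jones's planar algebras \cite{Jones}. Planar counts do not determine a general graph. They determine it only up to quantum isomorphism, by Man\v cinska and Roberson \cite{MR}; see \cite{RV} for locally finite graphs. The main work is to overcome this for the buildings of $\GL_n(F)$. We use higher rank to compute averages of planar counts against Gaussian weights, and we single out the weight that lets two lattices cross. The last step, from a lattice of submodules to the ring, is von Neumann's coordinatization \cite{vN}. De la Salle and Tessera \cite{dlST} similarly compare the rings $\oo/\pp^m$ through balls in buildings.

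\subsection{Plan of paper}
Section \ref{sec:prelim} treats extremal corners, the Hall algebra and the planar calculus. Section \ref{sec:linear} proves Theorems \ref{thm:span} and \ref{thm:manifold}. Section \ref{sec:field} proves Theorem \ref{thm:field} and ends with some questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Extremal corners}

We use Macdonald's formula for the Satake transform \cite{Mac71} in the following form, which is equivalent to the corner law of \cite{Shen}. The double coset $K\pi_\lambda K$ consists of
$$V_\lambda=q^{2\langle\lambda,\rho\rangle}W(q^{-1})/W_\lambda(q^{-1})$$
cosets $gK$, where $W(t)$ and $W_\lambda(t)$ are the Poincar\'e polynomials of $W$ and of the stabilizer of $\lambda$. In particular $V_\lambda$ is a unit. The number of these cosets with corners $\nu$ is $q^{\langle\lambda+\nu,\rho\rangle}$ times the coefficient of $e^\nu$ in the Hall--Littlewood polynomial $P_\lambda(q^{-1})$. This coefficient is $1$ for $\nu\in W\lambda$.

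\begin{lemma}\label{lem:extremal}
Let $a_1,\dots,a_k\in X_*$, and let the $A_t$ be independent and uniform on $K\pi_{a_t}K$. The probability that $\nu(t)=a_1+\dots+a_t$ for all $t\le k$ is a unit. Conditionally on this event, $A_1\cdots A_k$ has the law of $u_1\pi_{a_1}\cdots u_k\pi_{a_k}g$, where $u_t\in N(\oo)$ and $g\in K$ are independent and Haar distributed.
\end{lemma}

\begin{proof}
Let $a\in W\lambda$ with $\lambda$ dominant. The set $N(\oo)\pi_aK$ consists of
$$\prod_{\alpha>0}q^{\max(0,\langle a,\alpha\rangle)}=q^{\langle\lambda+a,\rho\rangle}$$
cosets. It is therefore the whole set of elements of $K\pi_\lambda K$ with corners $a$. This proves the case $k=1$.

If $A_1\cdots A_{k-1}=bg$ with $b\in N\pi_{a_1+\dots+a_{k-1}}$ and $g\in K$, then $gA_k$ is uniform on $K\pi_{a_k}K$ and independent of $b$. Since $\Cor(bgA_k)=\Cor(b)+\Cor(gA_k)$, the lemma follows by induction.
\end{proof}

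\begin{defi}
For $k\ge1$, let $\cE_k$ be the span of the functions
$$\mathbf P\big(\SN(\pi_{a_1}u_2\pi_{a_2}\cdots u_{k+1}\pi_{a_{k+1}})=\gamma\big).$$
Here $n$ and $\gamma$ are arbitrary, $a_t\in\Z_{\ge0}^n$, and the $u_t$ are independent Haar upper unitriangular matrices in $\GL_n(\oo)$. Put $\cE=\cE_1$.
\end{defi}

\begin{lemma}\label{lem:levi}
The span of the two-step probabilities of a large family contains $\cE$.
\end{lemma}

\begin{proof}
Fix $n$ and $a,b\in\Z^n$. Choose $G$ in the family with simple roots $\alpha_1,\dots,\alpha_n$ forming a subdiagram of type $A_n$. The standard Levi subgroup $M$ with simple roots $\alpha_1,\dots,\alpha_{n-1}$ has adjoint group $\PGL_n$. The matrix $(\langle\alpha_{j+1}^\vee,\alpha_i\rangle)_{i,j<n}$ is triangular with diagonal entries $-1$. Hence the cocharacters of $\PGL_n$ defined by $a,b$ lift to $\tilde a,\tilde b\in X_*$.

Choose $z\in X_*$ orthogonal to $\alpha_1,\dots,\alpha_{n-1}$ and positive on all other simple roots. Write a Haar element of $N(\oo)$ as $u=u'u_M$, with $u'$ in the unipotent radical of the standard parabolic subgroup and $u_M$ Haar in $(N\cap M)(\oo)$. For large $s$, conjugation by $\pi_{\tilde a+sz}$ keeps $u'$ in $K$, so
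$$\SN(\pi_{\tilde a+sz}u\pi_{\tilde b})=\SN(\pi_{sz}\pi_{\tilde a}u_M\pi_{\tilde b}).$$
The singular numbers $\gamma$ of $\pi_{\tilde a}u_M\pi_{\tilde b}$ in $M$ range over a finite set independent of $F$. So for large $s$, independent of $F$, the right side equals $sz+\gamma$.

The image of $\gamma$ in $\PGL_n$ gives the singular numbers of $\pi_au_M\pi_b\in\GL_n$ modulo $(1,\dots,1)$. This determines them, since their sum is fixed. Lemma \ref{lem:extremal} for $G$ finishes the proof.
\end{proof}

\subsection{Finite modules and the Hall algebra}\label{subsec:hall}

A finite $\oo$-module has \emph{type} $\kappa$ if it is isomorphic to $\bigoplus_i\oo/\pp^{\kappa_i}$. The orders of $\Hom$ and $\Aut$ groups of modules of fixed types are units. A short exact sequence of finite modules $0\to A\to B\to C\to0$ with $B\cong A\oplus C$ splits, as one sees by applying $\Hom(C,-)$ and counting.

The Hall algebra has a basis $[\kappa]$ indexed by partitions, with the Hall polynomials as structure constants. We need the following facts from \cite[Chapter III, Sections 2--4]{Mac}, where $t=q^{-1}$ and $n(\kappa)=\sum(i-1)\kappa_i$. The map $[\kappa]\mapsto t^{n(\kappa)}P_\kappa(x;t)$ embeds the Hall algebra in the ring of symmetric functions. It sends $\sum_{\kappa\vdash r}[\kappa]$ to the complete symmetric function $h_r$. The function $P_\kappa$ is a polynomial in the $h_r$ over $\Z[t]$. After multiplication by a product of factors $1-t^i$, it is also a polynomial in the $(1-t)P_{(r)}$ over $\Z[t]$.

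Thus, over $\cR$, the Hall algebra is generated by the cyclic classes $[(r)]$, and also by the sums $\sum_{\kappa\vdash r}[\kappa]$.

We also use Lagrange interpolation. If a quantity takes values in a finite subset of $\cR$ whose nonzero differences are units, then the indicator of each value is a polynomial over $\cR$ in that quantity. This applies to any finite set of powers of $q$.

\subsection{Rows of lattices and programs}\label{subsec:programs}

For lattices $L,L'\subset F^d$, write $\inv(L,L')=\kappa=(\kappa_1\ge\dots\ge\kappa_d)$ if $L$ has a basis $(e_i)$ such that $(\pi^{-\kappa_i}e_i)$ is a basis of $L'$. Then $\inv(L',L)=\kappa^*:=(-\kappa_d,\dots,-\kappa_1)$, and $|\kappa|_\infty=\max|\kappa_i|$ defines a \emph{distance} between lattices. We have $L\subset L'$ exactly when $\kappa$ is a partition, and then $\kappa$ is the type of $L'/L$. The invariant also determines the indices $[L:L\cap L']$ and $[L+L':L]$.

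\begin{defi}
A \emph{row} of rank $d$ is a finite nonempty sequence of lattices in $F^d$. Three operations act linearly on formal combinations of rows, each at a specified position:
$$\text{copy: }L\mapsto(L,L),\qquad
\text{merge: }(L,L')\mapsto\mathbf 1_{L=L'}\,L,\qquad
\text{move by $\kappa$: }L\mapsto\sum_{\inv(L,L')=\kappa}L'.$$
Only neighbouring entries can be merged. A \emph{word} is a composition of operations. A \emph{program} is an $\cR$-linear combination of words with common input and output lengths. If the input length is one, the \emph{value} $\langle P\rangle$ of a program $P$ is the sum of the coefficients of $P(\oo^d)$.
\end{defi}

In all our uses, the distances between entries are bounded independently of $F$. Sums over all possible invariants are then finite, and the following are programs.
\begin{enumerate}
\item \emph{Testing} the invariant of two neighbours. Copy one, move the inner copy, and merge it with the other.
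\item \emph{Inserting} the sum of all lattices with given invariants relative to the new neighbours. Copy, move and test.
\item \emph{Deleting} an entry. Move it by all possible $\kappa$ and merge it with a neighbour.
\item Inserting the sum or the intersection of two neighbours between them. These lattices are characterized by inclusions and indices.
\end{enumerate}

A \emph{complement} of $Y$ in the interval $[A,C]$ is a lattice $Y'$ with $Y\cap Y'=A$ and $Y+Y'=C$.

\begin{lemma}\label{lem:exchange}
There is a program that sends an increasing segment
$$X_0\subset\dots\subset X_a=Y_0\subset\dots\subset Y_b$$
of a row to the sum, over all complements $Z$ of $Y_0$ in $[X_0,Y_b]$, of the segments
$$Z\cap Y_0\subset\dots\subset Z\cap Y_b=Z+X_0\subset\dots\subset Z+X_a.$$
\end{lemma}

\begin{proof}
For $a=b=1$, insert $Z\supset X_0$ between $X_0$ and $Y_0$. Test that $[Z:Z\cap Y_0]=[Z:X_0]$ and $[Z+Y_0:Y_0]=[Y_1:Y_0]$. Then delete $Y_0$ and test that $Z\subset Y_1$.

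In general, apply this program $ab$ times, carrying each of the last $b$ steps past the first $a$ steps. The terms correspond to arrays $(M_{ij})$ with $M_{i0}=X_i$ and $M_{aj}=Y_j$, such that $M_{i-1,j}$ is a complement of $M_{i,j-1}$ in $[M_{i-1,j-1},M_{ij}]$. The same relation then holds for every rectangle in the array. Hence $Z=M_{0b}$ is a complement of $Y_0$, and $M_{ij}=(Z+X_i)\cap Y_j$. Conversely, by the modular law, every complement $Z$ gives such an array.
\end{proof}

\section{Proof of the linear relations}\label{sec:linear}

\subsection{Moments of triangular products}

Fix $k\ge1$ and a finite module $H$ of given type. Consider formal combinations of chains
$$H=S_0\supset S_1\supset\dots\supset S_k\supset S_{k+1}=0.$$
For $1\le t\le k$, let $T_{t,\kappa}$ replace $S_t$ by the sum of all $S'$ with $S_t\subset S'\subset S_{t-1}$ and $S'/S_t$ of type $\kappa$. For $1\le t\le k+1$, let $E_{t,\kappa}$ be the projection onto the chains with $S_{t-1}/S_t$ of type $\kappa$. For an operator $O$, let $\omega(O)$ be the sum of the coefficients of $O$ applied to the chain with $S_1=\dots=S_k=0$.

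\begin{prop}\label{prop:chains}
If $O$ is a product of operators $T_{t,\kappa}$ and $E_{t,\kappa}$, then $\omega(O)\in\cE_k$.
\end{prop}

\begin{proof}
For $e\ge0$ and $1\le t\le k$, let $U_{t,e}$ replace $S_t$ by the average of $S_t+\oo\pi^ez$ over $z\in S_{t-1}$. Let $U_{k+1,e}$ be multiplication by $|\pi^eS_k|^{-1}$. We first treat a product $O=U_{t_n,e_n}\cdots U_{t_1,e_1}$.

Choose $M$ with $\pi^MH=0$. For $1\le t\le k+1$, define $a_t\in\Z^n_{\ge0}$ by $a_t(j)=e_j$ if $t_j=t$, and $a_t(j)=M$ otherwise. Put $C=\pi_{a_1}u_2\pi_{a_2}\cdots u_{k+1}\pi_{a_{k+1}}$. Take an independent uniform row vector $x\in H^n$, and set
$$y_1=x\pi_{a_1},\qquad y_t=y_{t-1}u_t\pi_{a_t}.$$
Then $y_{k+1}=xC$, and $y_t(j)=0$ unless $t_j=t$.

At time $j$, reveal $x(j)$ and the $j$th columns of all the $u_t$. For $1\le t\le k$, let $S_t$ be the span of the coordinates of $y_t$ with index less than $j$. If $t_j=t$, then $y_t(j)=\pi^{e_j}z$, where
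$$z=x(j)\quad(t=1),\qquad z=\sum_{i<j}y_{t-1}(i)\,u_t(i,j)\quad(t>1).$$
Given the past, $z$ is uniform on $S_{t-1}$. So for $t\le k$ the chain evolves by $U_{t,e_j}$. For $t=k+1$, the coordinate $y_{k+1}(j)$ vanishes with conditional probability $|\pi^{e_j}S_k|^{-1}$. Therefore
$$\omega(O)=\mathbf P(xC=0)=\sum_\gamma\mathbf P(\SN(C)=\gamma)\prod_{i=1}^n|\pi^{\gamma_i}H|^{-1}\in\cE_k.$$

It remains to show that the $\cR$-algebra $\mathcal A$ generated by the $U_{t,e}$ contains all $T_{t,\kappa}$ and $E_{t,\kappa}$, through formulas independent of $F$. Let $D_{t,e}$ be multiplication by $|\pi^e(S_{t-1}/S_t)|^{-1}$, so that $D_{k+1,e}=U_{k+1,e}$.

Suppose $t\le k$ and $D_{s,e}\in\mathcal A$ for all $s>t$ and all $e$. The product $\prod_{s>t}D_{s,0}$ is multiplication by $|S_t|^{-1}$. By interpolation, $\mathcal A$ contains the projection $\Pi_\ell$ onto the chains with $|S_t|=q^\ell$. For $r\ge1$ we have
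\begin{equation}\label{eq:graded}
\sum_\ell\Pi_\ell U_{t,e}\Pi_\ell=D_{t,e},\qquad
\sum_\ell\Pi_{\ell+r}U_{t,0}\Pi_\ell=(q^r-q^{r-1})\,T_{t,(r)}D_{t,0}.
\end{equation}
The first identity computes the probability that $\pi^ez\in S_t$. The second counts the generators of a cyclic module of length $r$.

By descending induction, all $D_{t,e}$ lie in $\mathcal A$. The orders $|\pi^eQ|$ determine the type of a finite module $Q$, so interpolation gives $E_{t,\kappa}\in\mathcal A$, and also $D_{t,0}^{-1}\in\mathcal A$. Now \eqref{eq:graded} gives $T_{t,(r)}\in\mathcal A$. Finally, $[\kappa]\mapsto T_{t,\kappa}$ is a representation of the Hall algebra, which the cyclic classes generate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:span}]
We show that each span equals $\cE$. By Proposition \ref{prop:chains} with $k=1$, the module $\cE$ contains the number of chains of any given length in $H$ with prescribed types, cotypes and successive quotient types. In particular it contains (c).

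Consider a $k$-step probability of $\GL_n$. After multiplying the factors by scalars, we may assume that the $\kappa_t$ are partitions. Let $M$ be the sum of their largest parts. We may also assume that $\lambda_1=\kappa_1$ and that all coordinates of the $\lambda_t$ and $\nu_t$ lie in $[0,M]$, since otherwise the probability is zero. The lattices $L_t=A_1\cdots A_t\oo^n$ form a uniform element of the set of $\prod_tV_{\kappa_t}$ chains $\oo^n=L_0\supset\dots\supset L_k$ with successive quotient types $\kappa_t$. They all contain $\pi^M\oo^n$. Put
$$\mu=M(n-1,\dots,1,0),\qquad H=\pi_\mu^{-1}\oo^n/\pi^M\oo^n.$$

The submodules of $H$ killed by $\pi^M$ correspond to the lattices $L$ between $\pi^M\oo^n$ and $\oo^n$. Write such a lattice as $L=u\pi_\nu\oo^n$ with $u\in N$, and let $\lambda=\SN(u\pi_\nu)$. The submodule has type $(M-\lambda_n,\dots,M-\lambda_1)$. Moreover $0\le\nu_i\le M$ and $\pi^Mu$ is integral. So $\pi_\mu u\pi_\mu^{-1}\in K$ and $\mu+\nu$ is dominant, which shows that the cotype is $\mu+\nu$. This is the argument of \cite[Proposition 3.5]{Shen}.

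Our probability is thus a unit times a chain count of the above kind. For $k=2$ that count is one of the $g_\tau$. Together with Lemma \ref{lem:levi}, this shows that (a), (b) and (c) all span $\cE$.

For an additive Haar matrix $A$ and a lattice $L\subset\oo^n$,
$$\mathbf P(A\oo^n=L)=[\oo^n:L]^{-n}\prod_{i=1}^n(1-q^{-i}).$$
So the functions in (d) are unit multiples of the numbers of chains $L_0\supset\dots\supset L_k$ with prescribed singular numbers and corners. These lie in the span of (b). Conversely, sum them over the data at times $1<t<k$, keeping the indices $[L_{t-1}:L_t]=q^{r_t}$ fixed. The result counts pairs $L_1\supset L_k$ with prescribed data, each weighted by the coefficient of the class of $L_1/L_k$ in $\prod_{t\ge2}\sum_{\kappa\vdash r_t}[\kappa]$. These products span the Hall algebra over $\cR$, so (a) lies in the span of (d).
\end{proof}

By Lemma \ref{lem:extremal}, $\cE_k$ lies in the span of (b). Hence
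\begin{equation}\label{eq:collapse}
\cE_k\subset\cE\qquad\text{for all }k\ge1.
\end{equation}
This lets us use Proposition \ref{prop:chains} a second time, now with $k$ large.

\begin{prop}\label{prop:programs}
The value of every program, of any rank $d$, lies in $\cE$.
\end{prop}

\begin{proof}
Consider a word of length $\ell\ge1$. Let $c\ge1$ be at least twice the sum of $|\kappa|_\infty$ over its moves. Any two lattices that can occur are then at distance at most $c$. The word determines the volume of each entry at each stage. We may assume that merged entries have equal volumes, since otherwise the value is zero.

Put $k=2^\ell$. After $s$ operations, divide $\{1,\dots,k\}$ into consecutive blocks of size at least $2^{\ell-s}$, one block for each entry. A copy splits a block, a merge unites two blocks, and a move changes nothing. Give the $i$th entry the height $h(s,i)=c(s(\ell+2)-i)$ for $s\ge1$, and put $h(0,1)=0$. Encode a row $(L_i)$ at stage $s$ by the chain
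$$S_t=\pi^{-h(s,i)}L_i/\oo^d\quad(t\text{ in block }i)\qquad\text{in}\qquad H=\pi^{-c\ell(\ell+2)}\oo^d/\oo^d.$$

To perform the next operation, apply $T_{t,\kappa(t)}$ for $t=1,\dots,k$ in this order. Here $\kappa(t)=(\delta^d)$, where $\delta\ge c$ is the increase of the height attached to $t$. If the operation moves the entry of $t$ by $\kappa$, take $\kappa(t)=(\delta^d)+\kappa$ instead.

This rescales the lattice at $t$, and moves it if required, subject only to its being contained in the new $S_{t-1}$. If $t$ begins a block of the new stage, the containment is automatic by the choice of heights. Otherwise the two lattices have equal volume, and containment means equality. So the operation is reproduced exactly, and Proposition \ref{prop:chains} and \eqref{eq:collapse} apply.
\end{proof}

\subsection{Gaussian weights on polygons}

A \emph{polygon} of shape $\sigma=(\kappa_1,\dots,\kappa_r)$ is a row $E=(L_0,\dots,L_r)$ with $L_r=L_0$ and $\inv(L_{i-1},L_i)=\kappa_i$. We call $L_0$ its base and write $\bar E$ for the reversed row. Let $I_\sigma$ be the finite-dimensional space of complex $\GL_d(F)$-invariant functions on such polygons. Its norm is given by $\|v\|^2=\sum|v(E)|^2$, summed over the polygons based at $\oo^d$. For $v\in I_\sigma$, define $v^*(\bar E)=\overline{v(E)}$.

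To \emph{plant} $v$ at an entry $L$ of a row is to replace $L$ by $\sum v(E)E$, summed over the polygons based at $L$. An \emph{extended} word or program may use plantings as further operations. A standard complex Gaussian vector $v\in I_\sigma$ has covariance
\begin{equation}\label{eq:cov}
\E\,v(E)\overline{v(E')}=\mathbf P(gE=E')
\end{equation}
for $E,E'$ based at $\oo^d$, where $g$ is Haar in $\GL_d(\oo)$. Averaging over $v$ therefore links polygons that need not be neighbours. The next result shows that such links can be obtained from ordinary programs of higher rank.

\begin{prop}\label{prop:gauss}
Let $P$ be an extended program whose plantings are taken from $v_1,v_1^*,v_2,v_2^*,\dots$, where the $v_j$ are independent standard complex Gaussian vectors of fixed shapes. Then $\E\langle P\rangle\in\cE$.
\end{prop}

\begin{proof}
\emph{Step 1: pairing.} By Wick's formula, we may assume that $P$ is a word in which each of $v_1,v_1^*,\dots,v_h,v_h^*$ occurs once. After renaming, $v_j$ occurs before $v_j^*$. Let $v_j$ have shape $\sigma_j$ with $r_j$ sides. We may assume that the coordinates of $\sigma_j$ sum to zero, since otherwise there are no polygons of that shape.

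By \eqref{eq:cov}, $\E\langle P\rangle$ is a sum over polygons $E_1,\dots,E_h$ based at $\oo^d$. The summand is the mean value of the word in which the two plantings with index $j$ insert independent uniform translates of $E_j$ and $\bar E_j$ with the required bases.

\emph{Step 2: operations on lists of flags.} Let $c\ge1$ bound all side lengths, all moves, and all distances that can occur in $P$. Let $M$ be large, and put
$$H=\pi^{-M}\oo^d/\oo^d,\qquad B_j=\pi^{-2r_jc}\oo^d/\oo^d.$$
A \emph{flag} in a module is a chain of submodules from $0$ to the module. A list of flags in $H,B_1,\dots,B_h$ defines one flag in the direct sum: run through the first flag, then through $H$ plus the second flag, and so on. An increasing row $(\Lambda_i)_{i\ge0}$ of rank $(h+1)d$ \emph{represents} the list if $(\Lambda_i/\Lambda_0)$ is isomorphic to this flag. We claim that ordinary programs of that rank perform the following operations on isomorphism classes of lists, up to unit factors.
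\begin{enumerate}
\item[(i)] Create the list of trivial flags from the initial row.
\item[(ii)] Within one flag, insert or delete an interior term, or test the type of a step.
\item[(iii)] Interchange two neighbouring flags.
\item[(iv)] Let the first flag be $(S_i)$ in $H$, and let the second, in a module $B$, begin with $0=Q_0\subset\dots\subset Q_r=Q$. Suppose that a step $S_a/S_{a-1}$ has a prescribed type and the same order as $Q$. Refine this step by the image of $(Q_i)$ under a uniform isomorphism $Q\to S_a/S_{a-1}$, and replace the second flag by its quotient by $Q$. If there is no such isomorphism, return zero.
\end{enumerate}

For (i), insert the terms from the top down, testing their types over $\Lambda_0$ and the types of the steps. All the extensions split, by Section \ref{subsec:hall}. The number of resulting rows is some $V_\lambda$ times a product of Hall polynomials that are positive at all prime powers, so it is a unit. Operation (ii) comes from Section \ref{subsec:programs}. Operation (iii) is Lemma \ref{lem:exchange}: all complements give isomorphic flags, and their number is the order of a $\Hom$ group.

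For (iv), identify the relevant lattices with submodules of $H\oplus Q$, and put $A=S_{a-1}$. Use Lemma \ref{lem:exchange} to carry the $r$ steps of $Q$ past the steps above $S_a$. This sums over the complements $C$ of $H$ in $[S_a,H\oplus Q]$ and produces the segment
$$(A,Y_0,\dots,Y_r),\qquad Y_i=C\cap(H\oplus Q_i),\quad Y_0=S_a,\quad Y_r=C.$$
Between $A$ and $Y_0$, insert all lattices $Y'$ with $Y'\cap Y_0=A$ and $[Y':A]=|Q|$. Then insert the intersection of $Y'$ and $Y_0$. This gives $(A,Y',A,Y_0,\dots,Y_r)$. Lemma \ref{lem:exchange}, applied from the second $A$ onwards, turns it into
$$(A,Y',D_0,\dots,D_r,C),\qquad D_i=D\cap Y_i,$$
summed over the complements $D$ of $Y_0$ in $[A,C]$.

For $i=1,\dots,r$ in turn, delete $D_{i-1}$ and insert in its place the sum $Y'+D_i$ of its former neighbours. Then delete $D_r=D$ and merge $Y'+D$ with $C$. By comparing indices, the surviving terms are those in which $Y_0,Y',D$ are pairwise complementary in $[A,C]$. The segment is now
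$$(A,\ Y',\ Y'+D_1,\ \dots,\ Y'+D_r=C).$$
Finally, carry the step $[A,Y']$ past the steps below $A$. This sums over the complements $Z$ of $A$ in $[0,Y']$. Delete the first entry of the row, so that the row begins with $Z$.

The triples $(C,Y',Z)$ correspond bijectively to the complements $Z$ of $H$ in $H\oplus Q$, through $Y'=Z+A$ and $C=Z+S_a$. Each $Z$ is the graph of a homomorphism $Q\to H$. This homomorphism extends to $B$, because $H$ is an injective $\oo/\pp^M$-module and $\pi^MB=0$. Hence an automorphism of the whole direct sum fixes the original flag and carries $Q$ to $Z$. So all $Z$ contribute equally.

For $Z=Q$, the admissible $D$ are the graphs, modulo $A$, of the isomorphisms $Q\to S_a/A$. The final row then represents the list described in (iv). This proves the claim, with the factor $|\Hom(Q,H)|\,|\Aut Q|$.

\emph{Step 3: running $P$.} Using (ii), create in $B_j$ the sum of the flags given by
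$$L_0\subset\pi^{-c}L_1\subset\dots\subset\pi^{-rc}L_r\subset\pi^{-(r+1)c}L_{r-1}\subset\dots\subset\pi^{-2rc}L_0.$$
Here $r=r_j$, $L_0=\oo^d$, and the sum is over all rows $(L_0,\dots,L_r)$ with successive invariants $\sigma_j$, whether or not $L_r=L_0$. To do so, insert the terms from the outside inwards, testing the type of each over its left neighbour.

Encode a current row $(L_1,\dots,L_s)$ of $P$ by the flag in $H$ with interior terms $\pi^{-h_i}L_i/\oo^d$, where consecutive numbers in $0,h_1,\dots,h_s,M$ increase by at least $c$. A height can be changed by inserting a rescaled copy of a term and deleting the old term. For large $M$ we can thus make room before each operation. Copies and moves are then insertions of prescribed type, followed for a move by a deletion. A merge tests that a step has type $(\delta^d)$, where $\delta$ is the height difference, and deletes one term.

For a planting with index $j$, copy the entry with height difference $r_jc$. Bring the $j$th auxiliary flag to the second place by (iii), and apply (iv) to its first $r_j$ steps. The first time, $Q$ has the required type exactly when $L_r=L_0$. Only polygons $E_j$ survive, and a uniform isomorphism inserts a uniform translate of $E_j$. The remaining flag encodes $\bar E_j$, which is inserted the second time.

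By Step 1, we have built an ordinary program whose value is a unit times $\E\langle P\rangle$. Proposition \ref{prop:programs} completes the proof.
\end{proof}

One weight will be especially important. For the shape $(\kappa,\kappa^*,\kappa,\kappa^*)$, define the \emph{crossing}
$$\chi_\kappa(L_0,L_1,L_2,L_3,L_0)=\mathbf 1_{L_0=L_2}\mathbf 1_{L_1=L_3}.$$
For any $v$ of this shape, define
\begin{align*}
\Phi_v&:(L,M,L')\longmapsto\sum_{M'}v(L,M',L',M,L)\,(L,M',L'),\\
\Psi_v&:(L,M)\longmapsto\sum_{M',L'}v(L,M',L',M,L)\,(M',L').
\end{align*}
Both are extended programs. For each, plant $v$ at $L$, delete the second copy of $L$, and merge the two entries that become neighbours. For $\Phi_v$, continue by deleting $M$ and merging again. For $\Psi_v$, continue by deleting the outer entries $L$ and $M$. On rows with the appropriate invariants, $\Phi_{\chi_\kappa}$ tests whether $L=L'$, and $\Psi_{\chi_\kappa}$ swaps $L$ and $M$.

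\begin{proof}[Proof of Theorem \ref{thm:manifold}]
By Lemma \ref{lem:levi}, it suffices to place the two counts in $\cE$. Take $d=2$, $\kappa=(1,0)$ and $o=\oo^2$. In a polygon of shape $(\kappa,\kappa^*,\kappa,\kappa^*)$ with $L_0\ne L_2$, we have $L_1=L_0+L_2=L_3$. Hence
$$\chi_\kappa=\mathbf 1_{L_0=L_2}+\mathbf 1_{L_1=L_3}-1.$$
Each term on the right can be planted by copying and inserting. So for this $\kappa$, planting $\chi_\kappa$ is an ordinary program. The lattices $x$ with $\inv(o,x)=\kappa$ form $\mathbb P^1(\F_q)$, and we encode a tuple of points by the row $(o,x_1,o,\dots,x_s,o)$.

Let $\gamma_1,\dots,\gamma_l$ be disjoint simple closed curves on the boundary of an orientable handlebody of genus $h$. Its fundamental group is free of rank $h$. Let $\theta$ be a uniform homomorphism from this group to $\PGL_2(\F_q)$, and let $\Fix$ count fixed points on $\mathbb P^1(\F_q)$. We claim that
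\begin{equation}\label{eq:fix}
\E\prod_i\Fix(\theta(\gamma_i))\in\cE.
\end{equation}

Cut the handlebody into a ball along $h$ discs. The curves become disjoint arcs and circles in a plane with $h$ pairs of discs, and the two discs of a pair are identified with reversal of orientation. After an isotopy, all arcs leave the discs upwards, in opposite orders on paired discs, and the height function is generic. Sweep the plane upwards, labelling the strands by points of $\mathbb P^1(\F_q)$.

At a minimum, plant $\chi_\kappa$. At a maximum, replace $(o,x,o,x',o)$ by $\mathbf 1_{x=x'}\,o$ through deletions and merges. At the two discs of a pair meeting $s\ge1$ strands, plant $v_j$ and $v_j^*$, where $v_j$ is Gaussian of shape $(\kappa,\kappa^*)$ repeated $s$ times. Then apply $\Phi_{\chi_\kappa}$ to make every second entry equal to $o$. By \eqref{eq:cov}, the pair contributes the probability that a uniform element of $\PGL_2(\F_q)$ matches the two sets of labels. The expected value of this program is the quantity in \eqref{eq:fix}, so the claim follows from Proposition \ref{prop:gauss}.

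We may replace each curve by any number of parallel copies, and $\Fix$ takes values in $\{0,1,2,q+1\}$. By interpolation, $\cE$ contains the number of $\theta$ with prescribed values of all $\Fix(\theta(\gamma_i))$. The value $q+1$ characterizes the identity, so a Heegaard splitting gives (1).

The value $1$ characterizes the nontrivial unipotent elements. A knot exterior is a handlebody with $2$-handles attached, and a meridian can be chosen disjoint from these handles. Thus $\cE$ contains the number of homomorphisms from a knot group to $\PGL_2(\F_q)$ that send a meridian to a nontrivial unipotent element.

Following Riley \cite{Riley}, take the knot $5_2$. Its group is $\langle a,b\mid wa=bw\rangle$, where $w=aba^{-1}b^{-1}ab$ and $a,b$ are meridians. If the images of $a$ and $b$ have the same fixed point, they commute, and the relation makes them equal. This gives $q^2-1$ homomorphisms. On the other pairs of nontrivial unipotent elements, $\PGL_2(\F_q)$ acts freely, with representatives
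$$a=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad b=\begin{pmatrix}1&0\\x&1\end{pmatrix}\quad(x\ne0),\qquad
w=\begin{pmatrix}x^3+x^2+2x+1&x^2+1\\x^3+x&x^2-x+1\end{pmatrix}.$$
Proportional unipotent matrices are equal, so the relation holds exactly when $x^3+x^2+2x+1=0$. The total is $q^2-1+(q^3-q)r(q)$, where $r(q)$ is the number of roots. This proves (2).

The cubic is irreducible with discriminant $-23$. Its splitting field has Galois group $S_3$, and so meets any cyclotomic field inside $\Q(\sqrt{-23})$. By Chebotarev's theorem, for every $m$, both $r(p)=0$ and $r(p)=3$ occur for infinitely many primes $p\equiv1\pmod m$. No rational function takes two values infinitely often. Since $r$ is a finite $\cR$-combination of two-step probabilities, one of them has the stated property.
\end{proof}

\section{Proof of the recovery theorem}\label{sec:field}

Let $F,F'$ satisfy the hypothesis of Theorem \ref{thm:field}. They have the same $q$, because $\mathbf P(\lambda\mid\lambda)/\mathbf P(w_0\lambda\mid\lambda)=q^{2\langle\lambda,\rho\rangle}$ for the longest element $w_0\in W$. By Lemma \ref{lem:levi}, every function in $\cE$ then has the same value at $F$ and at $F'$.

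Fix $d=3$ and $m\ge1$. Let $I$ be the orthogonal sum of the spaces $I_{(\kappa,\kappa^*,\kappa,\kappa^*)}$ over $F$, for $|\kappa|_\infty\le2m$. Let $I'$ be the same sum over $F'$. An extended program $P$ with plantings labelled $v_\kappa$ and $v_\kappa^*$ can be run with any $v\in I$ or $v\in I'$; we write $P(v)$ for the result. Put $\chi=(\chi_\kappa)\in I$.

\begin{lemma}\label{lem:partner}
There is $\xi\in I'$ such that $\langle P(\xi)\rangle=\langle P(\chi)\rangle$ for every extended program $P$ with input length one. Moreover, if an extended program $T$ satisfies $T(\chi)=0$ on all rows over $F$ with given successive invariants, then $T(\xi)=0$ on all such rows over $F'$.
\end{lemma}

\begin{proof}
For a word $P$, the value $\langle P(v)\rangle$ is a homogeneous polynomial in $v$ and $\bar v$. A product of such values is again one: copy the initial entry and run the words side by side. So is the complex conjugate: use the \emph{mirror} word, which reverses all rows and interchanges $v_\kappa$ with $v_\kappa^*$.

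Also $\|v_\kappa\|^2$ is the value of a program. Plant $v_\kappa$ and $v_\kappa^*$ side by side, then merge and delete from the middle outwards. Proposition \ref{prop:gauss} now gives $\dim I=\E\|v\|^2=\dim I'$.

By homogeneity, the equality of Gaussian averages implies that each word has the same mean value on the spheres of radius $\|\chi\|$ in $I$ and in $I'$. For words $P_1,\dots,P_s$, the bounded random vectors $(\langle P_i(v)\rangle)_i$ on the two spheres therefore have the same mixed moments. They have the same law, and hence the same support. This support is the image of the sphere. So some point of the sphere in $I'$ gives the same values as $\chi$ on $P_1,\dots,P_s$. Compactness yields one point $\xi$ that works for all words.

For the second statement, create $\sum(E,\bar E)$ by inserting and copying from the outside inwards. Here $E$ runs over the rows with the given invariants that start at the standard lattice. Apply $T$ to the left half and its mirror to the right half. Then merge and delete from the middle outwards. The value is the sum of the squared absolute values of all coefficients of all the $T(v)E$. It vanishes for $\chi$, hence for $\xi$, and equivariance handles the remaining rows.
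\end{proof}

So far $\xi$ is only a weight that imitates the crossing in planar counts. We now show that it is the crossing.

\begin{lemma}\label{lem:crossing}
For $|\kappa|_\infty\le m$, the component $\xi_\kappa$ is the crossing $\chi_\kappa$ of the field $F'$.
\end{lemma}

\begin{proof}
Each lattice $L$ has $V_\kappa$ lattices $M$ with $\inv(L,M)=\kappa$. Consider rows $(L_0,M_1,L_1,\dots,M_s,L_s)$ whose invariants alternate between $\kappa$ and $\kappa^*$. Let $\Phi^{(s)}(v)$ apply $\Phi_{v_\kappa}$ to each triple $(L_{i-1},M_i,L_i)$. Over $F$, the operator $\Phi^{(s)}(\chi)$ is the projection onto the rows with $L_0=\dots=L_s$.

Take $s=V_\kappa+1$. In a row with all $L_i$ equal, two of the $M_i$ coincide. All entries of such a row are within distance $2m$ of each other, so the operators $\Psi$ built from $\chi$ can permute them freely. We can therefore test any pair of entries, and copy any entry to any position.

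For $i<j$, let $T_{ij}$ be an extended program which, when run with $\chi$, does the following. It keeps the rows in which all the $L$'s are equal and $(i,j)$ is the lexicographically first pair with $M_i=M_j$, and it removes $M_j$ and $L_j$. Let $T'_{ij}$ restore these two entries by copying $M_i$ and $L_0$. Then
\begin{equation}\label{eq:pigeon}
\Phi^{(s)}(v)=\sum_{i<j}T'_{ij}(v)\,\Phi^{(s-1)}(v)\,T_{ij}(v)
\end{equation}
for $v=\chi$.

We may arrange that $T_{ij}(v)$ and $T'_{ij}(v)$ preserve the first and last entries for every $v$. Indeed, copy these entries first, work between the outer copies, and merge with those copies at the end. This does not affect \eqref{eq:pigeon} for $v=\chi$. By Lemma \ref{lem:partner}, the identity \eqref{eq:pigeon} holds for $v=\xi$ as well.

We have $\|\xi_\kappa\|^2=\|\chi_\kappa\|^2=V_\kappa$, so $\xi_\kappa\ne0$. Among the polygons in its support, choose one for which $\eta=\inv(L_0,L_2)$ has the largest norm $\delta=|\eta|_\infty$. By the triangle inequality, the right side of \eqref{eq:pigeon} for $v=\xi$ vanishes on rows whose ends are at distance greater than $(s-1)\delta$.

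Now restrict the left side to the rows with $L_i=\pi_{-i\eta}L_0$, where $L_0$ is the standard lattice over $F'$. There it is a tensor product of $s$ nonzero matrices, so it is nonzero. The ends of these rows are at distance $s\delta$. Hence $\delta=0$.

Thus $\xi_\kappa$ is supported on the polygons with $L_0=L_2$. With the base fixed, it is a square matrix of size $V_\kappa$, indexed by $L_1$ and $L_3$. Its trace is the value of a program: plant, delete $L_2$, and merge $L_1$ with $L_3$. So its trace and its squared Hilbert--Schmidt norm both equal $V_\kappa$, as they do for $\chi_\kappa$. By the equality case of the Cauchy--Schwarz inequality, it is the identity matrix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:field}]
Put $R=\oo/\pp^m$ and $R'=\oo'/\pp'^m$. List all lattices between $\oo^3$ and $\pi^{-m}\oo^3$ as $\Lambda_1=\oo^3,\Lambda_2,\dots,\Lambda_s$. Their mutual distances are at most $m$.

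Consider the tuples $(L_1,\dots,L_s)$ with $L_1$ standard and $\inv(L_i,L_j)=\inv(\Lambda_i,\Lambda_j)$ for all $i,j$. Over either field, they are counted by one extended program that uses only the crossings with $|\kappa|_\infty\le m$. It inserts each new lattice at the right end and swaps it to the left end, testing the invariant before each swap. The count is positive over $F$. By Lemmas \ref{lem:partner} and \ref{lem:crossing}, it is positive over $F'$.

We obtain an injective map $\varphi$ from the submodules of $R^3$ to those of $R'^3$ that preserves all invariants. It preserves inclusions, types and the indices $[U+U':U]$ and $[U:U\cap U']$. Hence it preserves sums and intersections.

We now use von Neumann's coordinates. Let $e_1,e_2,e_3$ be a basis of $R^3$, and put $E_i=Re_i$ and $[x]_{ij}=R(e_i-xe_j)$. The modules $[x]_{ij}$ are exactly the complements of $E_j$ in $E_i+E_j$. Direct computation gives
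\begin{align*}
[xy]_{13}&=([x]_{12}+[y]_{23})\cap(E_1+E_3),\\
[x+y]_{12}&=\Big(\big(([x]_{12}+E_3)\cap([y]_{13}+E_2)\big)+[1]_{23}\Big)\cap(E_1+E_2).
\end{align*}

The modules $\varphi(E_i)$ are free of rank one, with direct sum $R'^3$. Each $[1]_{ij}$ is a complement of both $E_i$ and $E_j$ in their sum. We can therefore choose a basis of $R'^3$ in which $\varphi$ fixes the expressions $E_1,E_2,E_3,[1]_{12}$ and $[1]_{23}$. For $i<j$, define $f_{ij}:R\to R'$ by $\varphi([x]_{ij})=[f_{ij}(x)]_{ij}$.

The first identity gives $f_{13}(xy)=f_{12}(x)f_{23}(y)$. Since $f_{12}(1)=f_{23}(1)=1$, the three maps coincide and are multiplicative. The second identity shows that they are additive. They are injective and $|R|=|R'|$, so $R\cong R'$.

This holds for every $m$. The sets of isomorphisms $\oo/\pp^m\to\oo'/\pp'^m$ are finite and nonempty, and they form an inverse system. An element of the inverse limit is an isomorphism $\oo\to\oo'$, which extends to an isomorphism of valued fields.
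\end{proof}

We close with three questions that these arguments do not answer.
\begin{enumerate}
\item Is there a single group $G$ whose $k$-step probabilities, for all $k$, determine $F$? What is the least $n$ for which a two-step probability of $\GL_n$ is not a function of $q$?
\item Does $\cE$ contain $|X(\oo/\pp^m)|$ for every $m$ and every affine scheme $X$ of finite type over $\Z$? This would be an analogue of the theorem of \cite{BB}. Section \ref{sec:field} compares two fields at a time and gives no such uniform identity.
\item Does the set of $\tau$ with $g_\tau(F)\ne0$ depend on more than $q$? Our results concern the values of $g_\tau$, not its support.
\end{enumerate}

\end{document}
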